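# On Learning Decision Trees with One Equivalence Query per Leaf

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision trees are exactly learnable in polynomial time from membership and equivalence queries, but how many counterexamples does this take? For a tree with $s$ leaves over $n$ variables the known algorithms ask $O(s^2)$ or $O(ns)$ equivalence queries.

We give a randomized polynomial time algorithm that, with high probability, asks at most $s$ equivalence queries, whatever the number of variables and the size of the output domain. It uses membership queries and an upper bound on $s$, and its hypotheses are products of matrices. Any learner making polynomially many queries needs $\Omega(s/\log s)$ equivalence queries.

The method also learns trees with threshold tests using $2s-1$ equivalence queries, and $r$-term disjoint DNF using $2r+1$. Both bounds are optimal up to a constant factor. When the leaves are learnable concepts over a known, separate set of variables, the costs of the tree and of the leaves add. All of the upper bounds come from one test. A function that passes it is either equal to the hypothesis or has larger rank across about half or more of all partitions of the variables.

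## 1 Introduction

The two queries of exact learning are very different resources. A membership query is an experiment that the learner can run alone. An equivalence query needs someone else to find an input on which the learner is wrong. Two settings make the difference concrete.

- A team is rebuilding an old rule-based program that it can run on any input. Runs are cheap, but every counterexample is a failure reported by a user of the new program.
- An on-line learner may perform experiments between predictions. Its mistakes are exactly its counterexamples [L88].

Bshouty, Goldman, Hancock and Matar [BGHM96] asked how few equivalence queries a polynomial time learner can make, and found tight bounds for several classes. For decision trees a polynomial gap has remained. The monotone theory [Bs93] learns a boolean tree with $s$ leaves from $O(s^2)$ equivalence queries. Bshouty, Tamon and Wilson [BTW98] considered the class $DT(X,Y,C)$ of trees that test variables in $X$ and carry concepts from $C$ over $Y$ at their leaves. For arbitrary constant leaves they obtained $O(s^3)$ equivalence queries, and for leaves from a bounded lattice they obtained $O(s^2)$.

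The algebraic approach gives $O(ns)$ equivalence queries for sparse polynomials [SS96] and, through multiplicity automata, for disjoint DNF and decision trees [BCV96, BBBKV00]. It keeps one matrix for each of the $n$ prefixes of the variables, and a counterexample is only guaranteed to raise the rank of one of them. Learners for tree automata [MW15] likewise pay for a sum of ranks. To our knowledge, $O(s\cdot\min(s,n))$ is the best published bound for decision trees.

We remove the second factor. In the first three theorems the learner is randomized, uses membership queries, and is given an upper bound on the size or rank of the target. This bound affects the running time and the number of membership queries only. The stated number of equivalence queries includes the final one. It holds with probability at least $1-\delta$ against any teacher, and the time is polynomial in $\log(1/\delta)$.

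**Theorem 1:** *Decision trees with $s$ leaves over boolean variables, whose leaves hold arbitrary $b$-bit values, are learnable in polynomial time using at most $s$ equivalence queries. If the variables are $b$-bit integers and the nodes compare a variable with a threshold, then $2s-1$ equivalence queries suffice.*

**Theorem 2:** *Suppose $C$ has a deterministic polynomial time exact learner that receives at most $E(c)$ counterexamples on target $c$. If the disjoint sets $X$ and $Y$ are known, then $DT(X,Y,C)$ is learnable in polynomial time. A tree with $s$ leaves and distinct leaf functions $c_1,\ldots,c_t$ requires at most $s+t-1+\sum_i E(c_i)$ equivalence queries.*

Both follow from the algorithm behind a more general theorem. A function into a field becomes a matrix once its variables are split in two. Let $\rho(f)$ be the average rank of this matrix over all splits.

**Theorem 3:** *Let $f$ be a function from $n$ variables, each with at most $d$ values, into a field, and let its rank be at most $R$ across every split. Then $f$ is learnable with $\mathrm{poly}(n,d,R)$ field operations and at most $\lceil 2\rho(f)\rceil+1$ equivalence queries. In particular, $2r+1$ equivalence queries suffice for a sum of $r$ products of univariate functions. This includes $r$-term disjoint DNF and polynomials on $\{0,1\}^n$ with $r$ monomials.*

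A standard hiding argument shows that little room is left.

**Theorem 4:** *A randomized learner that makes polynomially many queries needs $\Omega(s/\log s)$ equivalence queries for boolean decision trees with $s$ leaves. It needs more than $\lfloor (s-1)/2\rfloor$ for trees with threshold tests, and more than $r$ for $r$-term disjoint DNF.*

By the usual simulation of equivalence queries [A88], Theorem 1 also gives polynomial time PAC learning with membership queries, under any distribution, from $O((s/\epsilon)\log(s/\delta))$ random examples.

Our algorithm runs the multiplicity automata learner, but tests each hypothesis with membership queries before showing it to the teacher. Tests of this kind go back to Vasilevskii [V73] and Chow [C78], whose test ensures that a different automaton passing it has at least one more state. That guarantee concerns a single one of the $n$ prefixes. Our test ensures that a different function passing it has larger rank across nearly half of all $2^n$ splits. Each counterexample from the teacher then raises the average rank by nearly $1/2$, and for a decision tree the average rank is at most $(s+1)/2$.

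As in the earlier algorithms, the hypotheses are not decision trees. The price of our bounds is randomization and a larger polynomial number of membership queries.

Section 2 fixes the model and the representation. Section 3 describes and analyzes the test. Section 4 proves Theorem 3, and sections 5 and 6 derive Theorems 1 and 2. Section 7 contains the lower bounds.

## 2 Preliminaries

### 2.1 The Learning Model

We work in the exact model of [A88]. The learner has two oracles for the target $f$.

- *Membership Query*, $MQ_f(x)$: The answer is the value $f(x)$.
- *Equivalence Query*, $EQ_f(h)$: Here $h$ is a hypothesis that can be evaluated in polynomial time. The answer is "Yes" if $h=f$, and otherwise a point where the two differ.

Learning ends when the answer is "Yes". The teacher may choose counterexamples adaptively, but cannot see future coin tosses. The size of a tree is its number of leaves, so a tree of size $s$ has $s-1$ internal nodes.

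We encode a $b$-bit output $v$ as the *nonzero* element $1v$ of $GF(2^{b+1})$. If a hypothesis takes a value that encodes no output, we replace it by an arbitrary output when asking the query. A counterexample is then still a point where the field valued hypothesis differs from $f$.

### 2.2 Function Representation

Let $D=D_1\times\cdots\times D_n$ with each $D_i$ finite, and write $[t]=\{1,\ldots,t\}$. A *cut* is a set $P\subseteq[n]$. Its complement is $\bar P$, and $D_P$ is the set of assignments to its variables.

For a function $h$ from $D$ to a field, $M_h(P)$ is the matrix with rows $x\in D_P$, columns $y\in D_{\bar P}$ and entries $h(x,y)$. Its rank is $\mathrm{rk}_h(P)$. Notice that $\mathrm{rk}_h(P)=\mathrm{rk}_h(\bar P)$. A random cut is always uniform among all subsets of $[n]$, and

$$\rho(h)=\mathbf E_P[\mathrm{rk}_h(P)].$$

A *matrix product* of width $w$ is a representation $h(x)=A_1(x_1)A_2(x_2)\cdots A_n(x_n)$, where all dimensions are at most $w$, the first factor is a row and the last is a column. The width does not grow when variables are fixed. Widths add under sums of functions and multiply under products, by taking direct sums and Kronecker products.

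We use the following theorem of [BBBKV00]. A function from strings to a field whose Hankel matrix has rank $r$ is deterministically learnable in time polynomial in $r$, the alphabet size and the length of the counterexamples. The learner asks $O(r)$ equivalence queries, and its hypotheses are multiplicity automata with at most $r$ states.

Extend a function $f$ on $D$ by zero to all other strings. Its Hankel rank is then $\sum_{t=0}^n \mathrm{rk}_f([t])$, and an automaton restricted to $D$ is a matrix product. So if all ranks of $f$ are at most $R$, we have a polynomial time algorithm that proposes matrix products and reaches $f$ after $O(nR)$ counterexamples from $D$. We call this algorithm $\mathcal{MA}$.

We will also need bases across cuts that do not follow the order of the variables.

**Lemma 2.1** *Given a matrix product $h$, a cut $P$ and an integer $R$, we can find in deterministic polynomial time sets $Row(P)\subseteq D_P$ and $Col(P)\subseteq D_{\bar P}$ that index a nonsingular submatrix of $M_h(P)$ of order $\min(\mathrm{rk}_h(P),R+1)$.*

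**Proof** First recall how to find a nonzero value of a matrix product (see [T92]). For $t=1,\ldots,n$ keep a set of prefixes whose vectors $A_1(x_1)\cdots A_t(x_t)$ form a basis for the span of all such vectors. The set for $t$ can be selected from the extensions of the set for $t-1$. At the end we either have a nonzero point or know that the function is zero.

Now suppose that $M=(h(x^i,y^j))_{i,j\le k}$ is nonsingular, starting from $k=0$. The function

$$e(x,y)=h(x,y)-\sum_{i,j}h(x,y^j)\,(M^{-1})_{ji}\,h(x^i,y)$$

is a matrix product of width at most $w+k^2w^2$, where $w$ is the width of $h$. If $e$ is zero then $\mathrm{rk}_h(P)=k$. Otherwise find $(x,y)$ with $e(x,y)\ne0$. Adding row $x$ and column $y$ to $M$ gives a matrix with determinant $e(x,y)\det M\neq0$. We repeat until $e$ is zero or $k=R+1$. ∎

## 3 Testing a Hypothesis

This section contains the main argument. We first show how spanning columns for two cuts give spanning columns for their intersection. We then define the test, and show that passing it forces equality if certain cuts have not grown in rank. A martingale argument supplies these cuts.

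Fix an integer $R\ge1$ and put

$$\kappa=\frac1{16R},\qquad \gamma=\frac{\kappa}{8R},\qquad K=\left\lceil \frac{\ln 2n}{\kappa}\right\rceil .$$

### 3.1 Intersecting Two Cuts

Let $C_1\subseteq D_{\bar P_1}$ and $C_2\subseteq D_{\bar P_2}$. The complement of $P_1\cap P_2$ is the disjoint union of $\bar P_1$ and $P_1\setminus P_2$. Define $C_1*C_2$ to be the set of assignments to this complement that agree with some member of $C_1$ on $\bar P_1$ and with some member of $C_2$ on $P_1\setminus P_2$.

The next lemma is a constructive form of a rank inequality from [CHLW14].

**Lemma 3.1** *If the columns $C_i$ span the column space of $M_g(P_i)$ for $i=1,2$, then the columns $C_1*C_2$ span the column space of $M_g(P_1\cap P_2)$.*

**Proof** Let $S=P_1\cap P_2$ and let $y$ index a column of $M_g(S)$. The restriction of $y$ to $\bar P_2$ indexes a column of $M_g(P_2)$, which is a combination of the columns in $C_2$. In this identity fix the variables of $P_2\setminus S$ according to $y$. This expresses column $y$ of $M_g(S)$ as a combination of columns $y'$, each of which agrees with a member of $C_2$ on $\bar P_2$, and so on $P_1\setminus P_2$.

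Treat each $y'$ in the same way using $P_1$ and $C_1$. This keeps the values on $P_1\setminus P_2$ and replaces the values on $\bar P_1$ by members of $C_1$. ∎

### 3.2 The Test

The procedure in Figure 1 produces a random set $T$ of points from a matrix product $h$. It asks no queries. The sets $Row$ and $Col$ are those that Lemma 2.1 computes for $h$.

> **TEST**$(h)$
>
> (1) Choose a random cut $P$;
>
> (2) $T\leftarrow (Row(P)\times Col(P))\cup(Row(P)\times Row(\bar P))$;
>
> (3) For $t=1,\ldots,n$ do
>
> - (a) Let $S_t$ be whichever of $P\cap[t]$ and $\bar P\cap[t]$ contains $t$;
> - (b) Add $Row(S_t)\times Col(S_t)$ to $T$;
> - (c) $W_t\leftarrow Row(S_t)\cup\big(Row(S_t\setminus\{t\})\times D_t\big)$;
> - (d) Repeat $K$ times, independently:
>   - Split $\{t+1,\ldots,n\}$ uniformly at random into $Q_1$ and $Q_2$;
>   - $P_1\leftarrow S_t\cup Q_1$ and $P_2\leftarrow S_t\cup Q_2$;
>   - Add $Row(P_1)\times Col(P_1)$ and $Row(P_2)\times Col(P_2)$ to $T$;
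>   - Add $W_t\times(Col(P_1)*Col(P_2))$ to $T$;
>
> (4) Return $T$;

Figure 1: Generating test points for a hypothesis.

A run *overflows* if $h$ has rank greater than $R$ across one of the cuts $P,S_t,P_1,P_2$ that it uses. In that case $T$ contains a nonsingular submatrix of $h$ of order $R+1$. Hence a run cannot overflow if $h$ agrees on $T$ with a function whose ranks are all at most $R$.

A function $g$ on $D$ *passes* a run if the run does not overflow and $g=h$ on $T$. A cut $S$ *has grown* if $\mathrm{rk}_g(S)>\mathrm{rk}_h(S)$. A run is *good* for $g$ if, for every $t$, step 3(d) chooses at least one pair $P_1,P_2$ neither of which has grown.

**Lemma 3.2** *If $h$ is not the zero function and $g$ passes a run that is good for $g$, then $g=h$.*

**Proof** Call a cut $S$ *settled* if for every $x\in D_S$ there is one choice of coefficients $\lambda_u$ for which both

$$h(x,\cdot)=\sum_{u\in Row(S)}\lambda_u h(u,\cdot)\qquad\text{and}\qquad g(x,\cdot)=\sum_{u\in Row(S)}\lambda_u g(u,\cdot).$$

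The empty cut is settled, because $M_h(\emptyset)$ has a single row and that row is nonzero. We show by induction on $t$ that $S_t$ is settled. The set $S'=S_t\setminus\{t\}$ is either empty or equal to $S_{t'}$ for $t'=\max S'$, so it is settled already.

Take a pair $P_1,P_2$ for this $t$ that has not grown. Since $g=h$ on $Row(P_i)\times Col(P_i)$, the columns $Col(P_i)$ of $M_g(P_i)$ are independent. There are $\mathrm{rk}_h(P_i)\ge \mathrm{rk}_g(P_i)$ of them, so they span the column space. As $P_1\cap P_2=S_t$, Lemma 3.1 shows that

$$C^*=Col(P_1)*Col(P_2)$$

spans the column space of $M_g(S_t)$.

Let $w\in Row(S')\times D_t$ and write $h(w,\cdot)=\sum_{u\in Row(S_t)}\mu_u h(u,\cdot)$. Since $g=h$ on $W_t\times C^*$, the vector

$$g(w,\cdot)-\sum_{u\in Row(S_t)}\mu_u g(u,\cdot)$$

vanishes on $C^*$. A combination of rows that vanishes on a spanning set of columns is zero. So the same coefficients $\mu_u$ serve for both $g$ and $h$ at $w$.

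Now take any $x=(x',a)\in D_{S'}\times D_t$. Apply the two identities for $x'$ with variable $t$ fixed to $a$. They express the rows of $g$ and $h$ at $x$, with common coefficients, through the rows indexed by $Row(S')\times\{a\}$. Those rows were handled in the previous paragraph, so $S_t$ is settled.

Each of $P$ and $\bar P$ is either empty or one of the sets $S_t$, so both are settled. It follows that every value of $g-h$ is a linear combination of its values on $Row(P)\times Row(\bar P)$. These values are zero by step 2. ∎

### 3.3 Growth of the Rank

A good run needs a suitable pair at each of $n$ steps. A union bound over the choice of $P$ would lose the factor $n$ that we are trying to save. We avoid it because all of the sets $S_t$ come from exposing the same cut $P$.

**Lemma 3.3** *Let $g\ne h$ be a function on $D$ that passes TEST$(h)$ with probability at least $1-2\gamma$. Then*

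1. $\Pr_P[\mathrm{rk}_g(P)<\mathrm{rk}_h(P)]\le 2\gamma$.
2. $\Pr_P[\mathrm{rk}_g(P)>\mathrm{rk}_h(P)]>\frac12-\kappa$.

**Proof** (1) If $g$ passes, then $Row(P)\times Col(P)$ is a nonsingular submatrix of $M_g(P)$ of order $\mathrm{rk}_h(P)$.

(2) If $h$ is zero then every cut has grown. So let $h$ be nonzero, and assume for contradiction that at most a fraction $\frac12-\kappa$ of the cuts have grown. Define

$$Z_t=\Pr[\,P\text{ has grown}\mid P\cap[t]\,].$$

Then $Z_0,\ldots,Z_n$ is a nonnegative martingale with $Z_0\le\frac12-\kappa$. Doob's maximal inequality, $\Pr[\max_t Z_t\ge a]\le Z_0/a$, gives

$$\Pr\Big[\max_t Z_t\ge\frac{1-\kappa}2\Big]\le\frac{1-2\kappa}{1-\kappa}\le1-\kappa .$$

So with probability at least $\kappa$ the cut chosen in step 1 satisfies $Z_t<(1-\kappa)/2$ for all $t$. Fix such a cut $P$.

Consider one pair in step 3(d). If $t\in P$, then each of $P_1$ and $P_2$ is uniform among the cuts that agree with $P$ on $[t]$. If $t\notin P$, the same is true of their complements, and a cut has grown exactly when its complement has. In either case each $P_i$ has grown with probability $Z_t$. Thus neither has grown with probability at least $1-2Z_t>\kappa$.

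The chance that for some $t$ all $K$ pairs fail is at most $ne^{-\kappa K}\le\frac12$. The run is therefore good with probability at least $\kappa/2$. By Lemma 3.2, $g$ passes no good run. Since $\kappa/2>2\gamma$, this is a contradiction. ∎

## 4 Learning Functions of Small Rank

Here we prove Theorem 3. The later sections need variables with very many values, so we describe the algorithm in a form that lets the domain grow.

The target $f$ is defined on a finite product domain, which may be huge, and has rank at most $R$ across every cut. The quantities $\mathrm{rk}_f$ and $\rho(f)$ always refer to this full domain. The procedure CORE in Figure 2 works on an explicitly listed subdomain $D=D_1\times\cdots\times D_n$ and presents a hypothesis on $D$ to its caller. The caller may *refute* it with a counterexample in $D$, or *enlarge* one of the sets $D_i$.

The variable $h$ holds the last refuted hypothesis, together with the domain it had at the time. Values of $f$ are obtained by membership queries.

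> **CORE**
>
> (1) $z\leftarrow$ any point of $D$; $j\leftarrow0$; $h$ is undefined;
>
> (2) Start a new copy of $\mathcal{MA}$ for $f$ on $D$;
>
> (3) Run $\mathcal{MA}$ until it proposes a hypothesis $g$; $j\leftarrow j+1$; $N\leftarrow\lceil\gamma^{-1}\ln(4j^2/\delta)\rceil$;
>
> (4) Compare $g$ with $f$ on
>
> - (a) the point $z$;
> - (b) the points of $N$ fresh runs of TEST$(g)$;
> - (c) the points of $N$ fresh runs of TEST$(h)$, if $h$ is defined;
>
> (5) If they differ at some point, give that point to $\mathcal{MA}$ and go to step 3;
>
> (6) Present $g$ to the caller;
>
> (7) If it is refuted by $x$, set $h\leftarrow g$ and $z\leftarrow x$, give $x$ to $\mathcal{MA}$ and go to step 3;
>
> (8) If the domain is enlarged, go to step 2;

Figure 2: An algorithm that presents only tested hypotheses.

Every point given to $\mathcal{MA}$ is a true counterexample, and a hypothesis equal to $f$ on $D$ survives step 4. So CORE always returns to step 6.

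**Lemma 4.1** *With probability at least $1-\delta$, CORE is refuted at most $\lceil2\rho(f)\rceil$ times. If $f$ is nonzero at the initial point $z$, the bound improves to $\lceil2\rho(f)\rceil-2$.*

**Proof** Consider step 4(b) or 4(c) for the $j$th hypothesis. If a single run finds a difference with probability more than $\gamma$, then all $N$ runs miss with probability at most $\delta/(4j^2)$. These probabilities sum to less than $\delta$. We may therefore assume that every presented $g$ has the following property.

$(*)$ It agrees with $f$ on a run of TEST$(g)$ with probability at least $1-\gamma$. If $h$ is defined, it also agrees with $f$ on a run of TEST$(h)$ with probability at least $1-\gamma$.

Define the potential

$$\Phi(g)=\mathbf E_P\big[\min(\mathrm{rk}_g(P),\mathrm{rk}_f(P))\big],$$

which lies between $0$ and $\rho(f)$. Let $h_1,\ldots,h_m$ be the first $m$ refuted hypotheses, and let $h_{m+1}$ be the next hypothesis presented. Fix $i\le m$ and write $h=h_i$ and $g=h_{i+1}$. Let $g'$ be the restriction of $g$ to the domain of $h$.

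By step 4(a), $g$ is correct at the point that refuted $h$, so $g'\ne h$. By $(*)$, applied to both hypotheses, $g'=f=h$ on a run of TEST$(h)$ with probability at least $1-2\gamma$. Such a run does not overflow, so Lemma 3.3 applies to $g'$. Since $\mathrm{rk}_g\ge \mathrm{rk}_{g'}$, its two conclusions also hold for $g$.

Furthermore, $\mathrm{rk}_g(P)\le \mathrm{rk}_f(P)$ for all but a fraction $\gamma$ of the cuts. This is because a run of TEST$(g)$ on which $g=f$ exhibits a nonsingular submatrix of $M_f(P)$ of order $\mathrm{rk}_g(P)$.

In passing from $h$ to $g$, the minimum inside $\Phi$ therefore rises by at least one on a fraction at least $\frac12-\kappa-\gamma$ of the cuts. It falls on a fraction at most $2\gamma$, and by at most $R$. Hence

$$\Phi(h_{i+1})-\Phi(h_i)\ \ge\ \tfrac12-\kappa-\gamma-2\gamma R\ \ge\ \tfrac12-2\kappa .$$

Put $\Delta=\rho(f)-\Phi(h_1)$, which is at most $R$. Summing over $i$ gives

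$$m\le\frac{2\Delta}{1-4\kappa}=2\Delta+\frac{8\kappa\Delta}{1-4\kappa}\le2\Delta+\frac23 .$$

Thus $m\le\lceil2\Delta\rceil$. If $f$ is nonzero at the initial point then so is $h_1$, and $\Phi(h_1)\ge1$. ∎

**Proof of Theorem 3** Run CORE on the full domain and ask an equivalence query with each presented hypothesis. Lemma 4.1 bounds the number of counterexamples, and the running time is bounded below.

A product of univariate functions has rank at most one across every cut. So a sum of $r$ of them has all ranks at most $r$. Monomials are such products, and so are the terms of a disjoint DNF, which equals the sum of its terms over any field. ∎

### 4.1 Algorithm Complexity

Let $d$ bound the sizes of the sets $D_i$. One run of TEST makes $O(nK)$ calls to Lemma 2.1 and returns $O(nKR^3d)$ points. Between two enlargements $\mathcal{MA}$ proposes $O(nR)$ hypotheses, and each is checked with $O(R^2\log(2j/\delta))$ runs.

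The time is thus polynomial in $n$, $d$, $R$, $\log(1/\delta)$ and the number of enlargements. On a fixed domain the number of membership queries is $O(n^2R^7d)$ up to logarithmic factors. We have not tried to reduce this polynomial.

## 5 Learning Decision Trees with Constant Leaves

To prove Theorem 1 we need to bound the ranks of a decision tree. The lemma also covers leaves that are functions, with all of $Y$ regarded as one variable.

**Lemma 5.1** *Let $f$ be computed by a tree of size $s$ in which every node applies a binary test to one variable of $X$. Let the leaves be constants or functions of one further variable $Y$. Then all ranks of $f$ are at most $s$, and $\rho(f)\le(s+1)/2$.*

**Proof** Let $P\subseteq X$, and let $s_P$ be the number of nodes that test a variable of $P$. For a node or leaf $v$, let $I_v$ be the $0/1$ function of the variables in $P$ which says that they satisfy their tests on the path to $v$. Every column of $M_f(P)$ is a linear combination of the functions $I_v$ of the leaves.

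At the root $I_v=1$. If $u$ tests a variable outside $P$, then both of its children have the function $I_u$. If $u$ tests a variable of $P$, then its children $u_0,u_1$ satisfy $I_{u_0}=I_u-I_{u_1}$. By induction down the tree, every $I_v$ lies in the span of the constant $1$ and the $s_P$ functions $I_{u_1}$. Therefore

$$\mathrm{rk}_f(P)\le1+s_P\le s.$$

If $Y$ is present, apply this to the side of the cut that does not contain it. For a random cut, $P$ is a uniform subset of $X$ in either case, so $\mathbf E[s_P]=(s-1)/2$. ∎

**Proof of Theorem 1** Take $R$ to be the given bound on $s$. All outputs are encoded by nonzero field elements. So by Lemmas 4.1 and 5.1, with probability at least $1-\delta$, CORE is refuted at most $s-1$ times. For boolean variables we run it on the full domain, and the total is at most $s$ equivalence queries.

Now let the variables range over $\{0,\ldots,2^b-1\}$, with tests of the form $x_i\le\theta$. Start with $D_i=\{0\}$ for all $i$. For a point $x$, let $\hat x$ be obtained by rounding each $x_i$ down to the nearest member of $D_i$. When CORE presents $g$, ask an equivalence query with the function $x\mapsto g(\hat x)$. There are two cases for a counterexample $x$.

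- Case 1: $g(\hat x)\ne f(\hat x)$.

  We refute $g$ with $\hat x$.

- Case 2: $g(\hat x)=f(\hat x)$, and so $f(\hat x)\neq f(x)$.

  Change $\hat x$ into $x$ one coordinate at a time until the value of $f$ changes, say at coordinate $i$. A binary search on this coordinate finds $\theta$, with $\hat x_i\le\theta<x_i$, such that $f$ changes between $\theta$ and $\theta+1$. The tree must contain the test of variable $i$ against $\theta$, and $\theta+1\notin D_i$. We enlarge $D_i$ by $\theta+1$.

Case 1 occurs at most $s-1$ times. Each occurrence of case 2 finds a new test of the tree, so it also occurs at most $s-1$ times. With the final query the total is at most $2s-1$. ∎

## 6 Learning Decision Trees with Concepts at the Leaves

This section proves Theorem 2. We use a linear version of the history matrix of [BTW98]. Its advantage is that no learner for a leaf is ever restarted.

**Proof of Theorem 2** Let $\mathcal A$ be the learner for $C$, and encode outputs by nonzero field elements as before. We keep assignments $x^1,\ldots,x^k$ to $X$ and $y^1,\ldots,y^k$ to $Y$ such that the matrix

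$$M=(f(x^i,y^j))_{i,j\le k}$$

is nonsingular. Any single point will do for $k=1$.

For each $i$ we run a copy $\mathcal A_i$ of $\mathcal A$ on the leaf function $f(x^i,\cdot)$. Its membership queries are answered by $MQ_f(x^i,\cdot)$. Let $d_i$ be its current hypothesis, or its output if it has halted. We also run CORE, with $Y$ as a single variable whose listed values are $y^1,\ldots,y^k$. When it presents $g$, we ask an equivalence query with

$$H(x,y)=\sum_{i,j}g(x,y^j)\,(M^{-1})_{ji}\,d_i(y).$$

Given a counterexample $(x,y)$, membership queries tell us the first of the following cases that applies.

- Case 1: $g(x,y^j)\ne f(x,y^j)$ for some $j$.

  We refute $g$ with $(x,y^j)$.

- Case 2: $d_i(y)\ne f(x^i,y)$ for some $i$.

  We give $y$ to $\mathcal A_i$ as a counterexample.

- Case 3: Neither of the above.

  Then $f(x,y)\ne\sum_{i,j}f(x,y^j)(M^{-1})_{ji}f(x^i,y)$. As in Lemma 2.1, the matrix stays nonsingular when we add row $x$ and column $y$. We add them, start a copy of $\mathcal A$ for the new row, and enlarge the domain of CORE by $y$.

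By Lemmas 4.1 and 5.1, case 1 occurs at most $s-1$ times, with probability at least $1-\delta$. The rows of $M$ are independent, so the functions $f(x^i,\cdot)$ are distinct leaf functions. Hence case 3 occurs at most $t-1$ times, and case 2 at most $\sum_iE(c_i)$ times. Adding the final query gives the bound.

There are at most $t$ copies of $\mathcal A$ and fewer than $t$ enlargements, so the time is polynomial. ∎

## 7 Lower Bounds

We finish with Theorem 4. The targets consist of a few points that membership queries are unlikely to find.

**Lemma 7.1** *Let $q\ge m$ and $2^\ell\ge8mq$. For any randomized learner that makes at most $q$ queries in all, there are a teacher and a set of at most $m$ points of $\{0,1\}^\ell$ with the following property. When the target is the indicator of the set, with probability at least $3/4$ none of the first $m$ equivalence queries is answered "Yes".*

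**Proof** Choose $z_1,\ldots,z_m$ independently and uniformly. Consider a game in which the teacher keeps a set $Z$ of revealed points, initially empty, and pretends that the target is the indicator of $Z$.

A membership query is answered according to this indicator. If a hypothesis differs from the indicator, the teacher returns the first point of difference. In both cases we say that the point has been *probed*. If a hypothesis equals the indicator, the teacher returns the next point $z_i$ and adds it to $Z$. The game ends after $m$ equivalence queries.

The unrevealed points are independent of the transcript. So the probability that a probe hits a point not yet revealed, or that two of the $z_i$ coincide, is at most

$$(qm+m^2)2^{-\ell}\le\tfrac14.$$

If neither event happens, all answers are correct for the indicator of $\{z_1,\ldots,z_m\}$, and none is "Yes". An honest teacher follows the game as long as its answers are correct. Averaging over the choice of the $z_i$ proves the lemma. ∎

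**Proof of Theorem 4** The indicator of $m$ points has each of the following representations.

- A disjoint DNF with at most $m$ terms.
- A boolean decision tree with at most $m\ell+1$ leaves.
- A tree with at most $2m+1$ leaves that applies threshold tests to one $\ell$-bit integer.

Let the number of variables, or the length of the integer, equal the size parameter $s$ or $r$. Then $q$ is polynomial in this parameter, so $\ell$ can be taken logarithmic in it. For large sizes the target fits in the domain, with the remaining variables or low order bits ignored. Apply Lemma 7.1 with $m=r$, $m=\lfloor(s-1)/\ell\rfloor$ and $m=\lfloor(s-1)/2\rfloor$ respectively. ∎

## 8 Open Problems

Our results leave several questions.

1. Can the test be derandomized, so that a deterministic polynomial time learner asks $O(s)$ equivalence queries?

2. Can trees over boolean variables be learned in polynomial time with $O(s/\log s)$ equivalence queries, matching Theorem 4?

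3. The algorithms of [Bs93, BTW98] for functions with a small DNF and a small CNF pay the product of the two sizes. Does their sum suffice?

4. Is there a polynomial time learner for decision trees whose total number of queries, of both kinds, is $s\cdot\mathrm{polylog}(sn)$?
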